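# Sharp complexity exponents for the nondominated frontier of strongly convex quadratic problems with one-sided or well-separated bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** This work studies how many function and gradient evaluations are needed to approximate the whole nondominated frontier of $m$ quadratic objectives under bound constraints. The Hessians have eigenvalues in $[1/\kappa,1]$ with $\kappa>1$, the initial gradients are bounded, and the number of variables is unrestricted. Each variable has at most one bound, or two bounds at least a fixed distance apart. A method must return feasible points with guaranteed upper bounds on their objective values. We prove that the optimal number of evaluations for accuracy $\varepsilon$, for deterministic and randomized methods alike, is
$$\varepsilon^{-\frac{m-1}{2s_\kappa}+o(1)},\qquad s_\kappa=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.$$
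This holds for the additive epsilon indicator when $m=2$ or $3$, and for the mean weighted-sum gap for every $m\ge2$. Thus the condition number determines the exponent of the complexity. For arbitrarily thin boxes, and for the epsilon indicator with $m\ge4$, we obtain upper and lower bounds that do not match. The main tool is the best constant for the truncation $f\mapsto\max\{f,0\}$ in Sobolev seminorms of order between $1$ and $3/2$.

**Keywords** Multiobjective optimization · Nondominated frontier · Bound constraints · Oracle complexity · Epsilon indicator · Parametric quadratic programming

**Mathematics Subject Classification** 90C29 · 90C20 · 90C31 · 90C60 · 46E35

## 1 Introduction

When several objectives are in conflict, an optimization problem has many efficient solutions. Their values form the nondominated frontier, which shows the decision maker the available trade-offs. Approximating the entire frontier is therefore a central task of multiobjective optimization.

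Descent methods (Fliege and Svaiter 2000; Fliege et al. 2009) find one solution per run. Morovati et al. (2018) developed several quasi-Newton methods of this kind and ran them from many initial points on box-constrained problems. They compared the methods by the number of evaluations and by the quality of the resulting frontier, measured among other criteria by the epsilon indicator. The fastest method did not give the best frontier. This raises a question that experiments cannot settle: what is the best frontier that any method can guarantee from a given number of evaluations?

For a single solution, much is known. Lower bounds for randomized methods on one quadratic function are given by Braverman et al. (2020) and Dereziński et al. (2026), and bounds for finding one Pareto critical point by Sampaio (2025). For the whole frontier, Bergou et al. (2021) analyze Newton path-following on smooth unconstrained problems. Fliege and Heseler (2002) and Fliege (2006) treat constrained convex quadratic problems by warm-started interior-point methods, which require the problem data explicitly.

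Without constraints, the minimizer of a weighted sum of strongly convex quadratics is analytic in the weights, so polynomial approximation converges exponentially (see Cohen and DeVore 2015). Bounds destroy this property. Exact solution paths of parametric quadratic programs can have exponentially many pieces (Gärtner et al. 2012; Mairal and Yu 2012). The known guarantee for an $\varepsilon$-approximate path is $O(\varepsilon^{-1/2})$ solves (Giesen et al. 2012; Mairal and Yu 2012). For $m$ objectives, Lipschitz continuity of the minimizer similarly gives the exponent $(m-1)/2$.

In this paper, we find the true exponent for strongly convex quadratics in unrestricted dimension, with one-sided or well-separated bounds. It is $(m-1)/(2s_\kappa)$, for the epsilon indicator with two or three objectives and for the mean gap with any number of objectives. For two objectives, it increases from $1/3$ to $1/2$ as $\kappa$ increases from $1$ to $\infty$. The lower bound holds for every method based on values and gradients, including all multistart quasi-Newton methods, with or without line search.

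The exponent comes from a balance between the two parts of a projected gradient step. The gradient step contracts by the factor $(\kappa-1)/(\kappa+1)$. The projection creates kinks in the dependence on the weights, and we show that it enlarges the Sobolev seminorm of order $s\in(1,3/2)$ by at most $1/|\cos\pi s|$. The product of the two factors equals one at $s=s_\kappa$. Below this order, the efficient set has a smoothness bound independent of the dimension. Above it, we construct problems in which the kinks sustain oscillations at all scales.

This paper is organized as follows. Section 2 contains the definitions and the main theorem. Section 3 proves the truncation inequality and the smoothness bound, and presents two algorithms. Section 4 gives their convergence analysis. Section 5 proves the lower bound. Section 6 discusses the result and its limits.

## 2 Preliminaries

Throughout, $m\ge2$, $r=m-1$, $\kappa>1$, and
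$$\mu=\frac1\kappa,\qquad \beta=\frac{1+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+1}.$$
Thus $\beta(1-q)=\mu$ and $\beta(1+q)=1$. The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert space or operator norm. We write $a_+=\max\{a,0\}$, and inequalities between vectors are componentwise. The unit simplex of $\mathbb R^m$ is $\Delta$. Positive constants $c,C$ may depend on $m$, $\kappa$ and the parameters $w,s$ below, but not on the dimension or the accuracy.

We consider the problem
$$\min_{x\in X}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\tfrac12x^TA_jx-b_j^Tx,\tag{1}$$
where $X=\{x\in\mathbb R^n:x_L\le x\le x_U\}$. Entries of $x_L$ and $x_U$ may be infinite.

**Definition 1** For $w\in[0,\infty]$, the class $\mathcal P(m,\kappa,w)$ consists of the problems (1), in all dimensions $n$, such that $0\in X$, every side of $X$ has length at least $w$, and
$$A_j=A_j^T,\qquad \mu I\preceq A_j\preceq I,\qquad \|b_j\|\le1\qquad(1\le j\le m).$$

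The case $w=\infty$ includes nonnegativity constraints, $w=1$ includes all unit cubes containing $0$, and $w=0$ puts no restriction on the sides.

For $\lambda\in\Delta$, let $F_\lambda=\sum_j\lambda_jF_j$. Its minimizer over $X$ is denoted by $x(\lambda)$ and its minimum by $F_\lambda^*$. By strict convexity, the points $x(\lambda)$ are exactly the efficient solutions (Ehrgott 2005).

**Definition 2** An *evaluation* at $x\in\mathbb R^n$ returns all values $F_j(x)$ and gradients $\nabla F_j(x)$. A *method* knows the class and the box, makes adaptively chosen evaluations, and returns a finite nonempty set $\mathcal S$ of pairs $(x,y)\in X\times\mathbb R^m$. A pair is *certified* if $F(x)\le y$.

Only evaluations are counted. A method that returns evaluated feasible points with their values is a special case.

**Definition 3** For a set $\mathcal S$ of certified pairs, put
$$I_{\varepsilon+}(\mathcal S)=\sup_{x'\in X}\ \min_{(x,y)\in\mathcal S}\ \max_j\,(y_j-F_j(x')),\qquad \gamma(\lambda)=\min_{(x,y)\in\mathcal S}\lambda^Ty-F_\lambda^*.$$
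The *mean gap* $I_{\rm av}(\mathcal S)$ is the average of $\gamma$ under the uniform distribution on $\Delta$.

Here $I_{\varepsilon+}$ is the additive epsilon indicator (Zitzler et al. 2003), with the exact frontier as the reference set. Taking $x'=x(\lambda)$ shows that $0\le\gamma(\lambda)\le I_{\varepsilon+}$. Hence $I_{\rm av}\le I_{\varepsilon+}$.

Let $\Pi$ be the projection onto $X$, and let $T_\lambda(x)=\Pi(x-\nabla F_\lambda(x)/\beta)$. The following facts are standard.

**Lemma 1** *For every problem in $\mathcal P(m,\kappa,w)$:*

1. *$T_\lambda$ is a $q$-contraction with fixed point $x(\lambda)$. In particular,*
$$(1-q)\|x-x(\lambda)\|\le\|x-T_\lambda(x)\|\le2\|x-x(\lambda)\|.\tag{2}$$
2. *$\|x(\lambda)\|\le\kappa$ and $\|x(\lambda)-x(\lambda')\|\le\kappa(\kappa+1)\|\lambda-\lambda'\|_1$.*
3. *Along a segment in $\Delta$, $x(\lambda)$ is piecewise rational with finitely many pieces.*

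*Proof* The projection is nonexpansive and $\|I-\sum_j\lambda_jA_j/\beta\|\le q$, which gives Part 1. Part 2 follows from (2) with $x=0$ and with $x=x(\lambda')$. For Part 3, fix which variables are at which bounds. The resulting candidate solution is rational and has no poles on the segment. It satisfies the optimality conditions on a finite union of closed intervals, and there are finitely many candidates. □

We parametrize $\Delta$ by $t\in[0,1]^r$ through
$$\lambda_j(t)=t_j\prod_{i<j}(1-t_i)\quad(j\le r),\qquad \lambda_m(t)=\prod_{i\le r}(1-t_i),$$
and write $\bar x(t)=x(\lambda(t))$. This parametrization is onto and affine in each variable separately. The Jacobian determinant of $(\lambda_1,\dots,\lambda_r)$ lies in $[0,1]$.

The next lemma turns approximate minimizers, which need not be feasible, into an approximate frontier. It uses the quadratic models of the box-constrained subproblem of Morovati et al. (2018), with identity matrices.

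**Lemma 2** *Suppose that $0$ has been evaluated, and that a method has chosen a bounded family $\hat x(t)$, $t\in[0,1]^r$, in the span of the evaluated points. For any $\varepsilon>0$, it can return, without further evaluations, a finite certified set such that*
$$\gamma(\lambda(t))\le\tfrac12\|\hat x(t)-\bar x(t)\|^2+\tfrac\varepsilon2\quad\text{for all }t,\qquad I_{\varepsilon+}\le\tfrac12\sup_t\|\hat x(t)-\bar x(t)\|^2+\tfrac\varepsilon2.$$

*Proof* The gradients are affine, so all values and gradients at $\hat x=\hat x(t)$ are known. With $\lambda=\lambda(t)$, put
$$x^+=\Pi(\hat x-\nabla F_\lambda(\hat x)),\qquad y_j=F_j(\hat x)+\nabla F_j(\hat x)^T(x^+-\hat x)+\tfrac12\|x^+-\hat x\|^2.$$
The pair $(x^+,y)$ is certified because $A_j\preceq I$. The point $x^+$ minimizes the weighted sum of these quadratic models over $X$. Comparing with $\bar x(t)$ and using convexity gives
$$\lambda^Ty\le F^*_\lambda+\tfrac12\|\hat x(t)-\bar x(t)\|^2.$$

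The convex hull of all these pairs is bounded and consists of certified pairs. Let $Y$ be its projection onto the objective space. For $x'\in X$, the minimax theorem gives
$$\inf_{y\in Y}\max_j(y_j-F_j(x'))=\max_{\lambda\in\Delta}\inf_{y\in Y}\lambda^T(y-F(x'))\le\tfrac12\sup_t\|\hat x(t)-\bar x(t)\|^2.$$
Return finitely many pairs of the hull whose second components form an $\varepsilon/2$-net of $Y$ in the maximum norm. □

Let $N_+(\varepsilon)$ be the least $N$ for which some method uses at most $N$ evaluations and returns a certified set with $I_{\varepsilon+}\le\varepsilon$ on every problem of $\mathcal P(m,\kappa,w)$. Define $N_{\rm av}(\varepsilon)$ in the same way with $I_{\rm av}$. In the randomized versions, success is required with probability at least $2/3$ on every problem. Finally, put
$$s_\kappa=1+\frac1\pi\arccos q=1+\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad s'_\kappa=1+\frac1\pi\arccos\sqrt q.$$
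Then $1<s'_\kappa<s_\kappa<3/2$.

**Theorem 1** *Fix $m\ge2$, $\kappa>1$ and $w\in(0,\infty]$. As $\varepsilon\to0$, the following hold for both deterministic and randomized methods.*

1. *For every $m$, $N_{\rm av}(\varepsilon)=\varepsilon^{-(m-1)/(2s_\kappa)+o(1)}$.*
2. *For $m\in\{2,3\}$, $N_+(\varepsilon)=\varepsilon^{-(m-1)/(2s_\kappa)+o(1)}$.*
3. *For $m\ge4$, $\ \varepsilon^{-(m-1)/(2s_\kappa)+o(1)}\le N_+(\varepsilon)\le\varepsilon^{-(m+1-2s_\kappa)/2+o(1)}$.*

*For $w=0$, the same lower bounds hold, and the upper bounds hold with $s'_\kappa$ in place of $s_\kappa$.*

The proof occupies Sects. 3–5.

## 3 Smoothness of the efficient set and approximation methods

In this section, we first study the truncation of a single function. The result is then applied to the efficient set, and two algorithms are presented.

### 3.1 Truncation of a single function

Let $1<s<3/2$ and $\alpha=s-1$. Let $\mathcal C$ be the space of continuous functions on $\mathbb R$ that equal a single constant outside a bounded interval and are $C^2$ on each of finitely many closed subintervals covering it. For $f,g\in\mathcal C$, define
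$$\langle f,g\rangle_s=\frac{\Gamma(1+2\alpha)\sin\pi\alpha}{2\pi}\iint\frac{(f'(t)-f'(\tau))(g'(t)-g'(\tau))}{|t-\tau|^{1+2\alpha}}\,dt\,d\tau\tag{3}$$
and $|f|_s^2=\langle f,f\rangle_s$. These quantities are finite because $\alpha<1/2$. For vector functions, we sum over the coordinates. For compactly supported $f$, one has (Di Nezza et al. 2012)
$$|f|_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat f(\xi)|^2d\xi,\qquad \hat f(\xi)=\int f(t)e^{-i\xi t}dt.$$

We use the constants
$$H_s=\frac{\Gamma(s+\frac12)^2}\pi,\qquad K_s=\frac{\Gamma(2s+1)\sin\pi\alpha}\pi,\qquad B_s=\int_0^\infty\frac{y^{s-1/2}\,dy}{(1+y)^{2s+1}}=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)}.$$
They satisfy
$$K_sB_s=H_s\sin\pi\alpha.\tag{4}$$

The half-line form of the next inequality is classical (Hardy et al. 1952, Theorem 329). The passage to an interval by inversion follows an idea used by Loss and Sloane (2010) for orders below one.

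**Lemma 3** *Let $u\in\mathcal C$ vanish outside $(a,b)$, and put $d(t)=(t-a)(b-t)/(b-a)$. Then*
$$|u|_s^2\ge H_s\int_a^bu^2d^{-2s}\,dt.$$

*Proof* First let $u\in C_c^\infty(0,\infty)$, and let $g$ be its Riemann–Liouville derivative of order $s$. Then $g$ vanishes on $(-\infty,0]$, $\hat g(\xi)=(i\xi)^s\hat u(\xi)$, and
$$u(t)=\frac1{\Gamma(s)}\int_0^t(t-\tau)^{s-1}g(\tau)\,d\tau$$
(Samko et al. 1993). Put $u^\flat(\sigma)=e^{(1/2-s)\sigma}u(e^\sigma)$. The last formula says that $u^\flat$ is the convolution of $e^{\sigma/2}g(e^\sigma)$ with
$$k(\sigma)=\frac{(1-e^{-\sigma})^{s-1}e^{-\sigma/2}}{\Gamma(s)}\mathbf 1_{\sigma>0},\qquad\text{where}\quad \hat k(\xi)=\frac{\Gamma(\frac12+i\xi)}{\Gamma(s+\frac12+i\xi)}.$$
By Plancherel's theorem,
$$|u|_s^2=\|g\|_{L^2}^2=\frac1{2\pi}\int|\hat k(\xi)|^{-2}\,|\widehat{u^\flat}(\xi)|^2d\xi.\tag{5}$$
Since $k\ge0$, the multiplier $|\hat k|^{-2}$ is even and at least $\hat k(0)^{-2}=H_s$. Hence
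$$|u|_s^2\ge H_s\int_0^\infty u^2t^{-2s}dt.\tag{6}$$

The function $\tilde u(t)=t^{2s-1}u(1/t)$, $t>0$, satisfies $\tilde u^\flat(\sigma)=u^\flat(-\sigma)$. Thus $|\tilde u|_s=|u|_s$ by (5). If $u$ is supported in $(0,1)$, then $\tilde u$ is supported in $(1,\infty)$, and a translate of (6) gives
$$|u|_s^2\ge H_s\int_1^\infty\frac{\tilde u(t)^2}{(t-1)^{2s}}dt=H_s\int_0^1\frac{u(t)^2}{(t(1-t))^{2s}}dt.$$
An affine change of variable proves the lemma for $u\in C_c^\infty(a,b)$. A general $u$ is a limit in $H^s(\mathbb R)$ of such functions, obtained by shrinking the support and mollifying. Fatou's lemma completes the proof. □

The boundedness of truncation in Sobolev spaces of order below $3/2$ is due to Bourdaud and Meyer (1991) and Oswald (1992). The positivity of the interaction (8) below appears in Musina and Nazarov (2019). We need the best constant, for which we know no earlier source.

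**Theorem 2** *Let $1<s<3/2$. Let $u,v\in\mathcal C$ be nonnegative with $uv=0$, and suppose that $\{u>0\}$ and $\{v>0\}$ have finitely many components. Then*
$$\langle u,v\rangle_s\le\sin(\pi\alpha)\,|u|_s|v|_s,\qquad \cos(\pi\alpha)\,|u|_s\le|u-v|_s.\tag{7}$$
*Both constants are best possible, even for $u,v\in C_c^\infty(\mathbb R)$.*

*Proof* We may assume that $u$ and $v$ have compact support. Indeed, multiply them by $\chi(t/R)$, where $\chi\in C_c^\infty$ is nonnegative, equals one near zero, and is positive exactly on an interval. For large $R$, this changes each derivative by a fixed multiple of the derivative of $\chi(t/R)$, and $|\chi(\cdot/R)|_s^2=R^{1-2s}|\chi|_s^2\to0$.

Let $f,g\in\mathcal C$ be nonnegative and supported on bounded intervals with disjoint interiors. Then
$$\langle f,g\rangle_s=K_s\iint\frac{f(t)g(\tau)}{|t-\tau|^{2s+1}}\,dt\,d\tau\ge0.\tag{8}$$
For separated intervals, this follows by expanding (3) and integrating by parts in each variable. For touching intervals, translate them apart and pass to the limit, using continuity of translation on the left and monotone convergence on the right.

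On each component $(a,b)$ of $\{u>0\}$ or $\{v>0\}$, define $d$ as in Lemma 3. Split $u$ into its restrictions to the components. The cross terms are nonnegative by (8), so Lemma 3 gives
$$|u|_s^2\ge H_s\int_{\{u>0\}} u^2d^{-2s},\qquad\text{and likewise}\qquad |v|_s^2\ge H_s\int_{\{v>0\}} v^2d^{-2s}.\tag{9}$$

Put $\omega=d^{s-1/2}$, and let $t$ lie in a component $(a,b)$. For $\tau$ in any other component, $d(\tau)\le\operatorname{dist}(\tau,[a,b])$. Integrating over all the other components therefore gives
$$\int\frac{\omega(\tau)\,d\tau}{|t-\tau|^{2s+1}}\le B_s\left[(t-a)^{-s-1/2}+(b-t)^{-s-1/2}\right]\le B_s\,d(t)^{-s-1/2}.\tag{10}$$
The last step uses $1/d(t)=1/(t-a)+1/(b-t)$ and $s+\frac12\ge1$.

By bilinearity, (8) holds for the pair $u,v$. Write
$$u(t)v(\tau)=u(t)\sqrt{\omega(\tau)/\omega(t)}\cdot v(\tau)\sqrt{\omega(t)/\omega(\tau)}$$
and apply the Cauchy–Schwarz inequality. By (10), (9) and (4),
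$$\langle u,v\rangle_s\le K_sB_s\Big(\int u^2d^{-2s}\Big)^{1/2}\Big(\int v^2d^{-2s}\Big)^{1/2}\le\sin(\pi\alpha)|u|_s|v|_s.$$
The second inequality in (7) follows by completing the square in $|v|_s$.

For sharpness, take a nonnegative $\chi\in C_c^\infty$ with $\int\chi^2=1$. Define $u$ on $(0,\infty)$ by $u^\flat(\sigma)=R^{-1/2}\chi(\sigma/R)$, extend it by zero, and put $v(t)=u(-t)$. The multiplier in (5) is continuous and of polynomial growth, so $|u|_s^2=|v|_s^2\to H_s$ as $R\to\infty$. By (8),
$$\langle u,v\rangle_s=K_s\iint\frac{u^\flat(\sigma)u^\flat(\sigma')}{(2\cosh\frac{\sigma-\sigma'}2)^{2s+1}}\,d\sigma\,d\sigma'\longrightarrow K_sB_s.$$
Thus the first constant is sharp. Replacing $v$ by its positive multiple closest to $u$ shows that the second is sharp. □

### 3.2 The multiobjective problem

For the rest of this section and in Sect. 4, we assume that
$$1<s<s_\kappa\ \text{ if }w>0,\qquad 1<s<s'_\kappa\ \text{ if }w=0.\tag{11}$$

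**Theorem 3** *Assume (11). For every problem in $\mathcal P(m,\kappa,w)$ and all $\lambda^0,\lambda^1\in\Delta$, the path $p(t)=x((1-t)\lambda^0+t\lambda^1)$ satisfies*
$$\int_0^1\!\!\int_0^1\frac{\|p'(t)-p'(\tau)\|^2}{|t-\tau|^{2s-1}}\,dt\,d\tau\le C.\tag{12}$$

*Proof* Put $\theta(t)=(1-|t-1|)_+$ and $\lambda_t=(1-\theta(t))\lambda^0+\theta(t)\lambda^1$. Extend $p$ to $\mathbb R$ by $p(t)=x(\lambda_t)$, and let
$$f(t)=p(t)-\nabla F_{\lambda_t}(p(t))/\beta.$$
Then $p=\Pi(f)$. By Lemma 1, the coordinates of $p$ and $f$ are piecewise rational members of $\mathcal C$. In particular, their seminorms are finite.

We have $f'=Wp'+e$, where
$$W(t)=I-\nabla^2F_{\lambda_t}/\beta,\qquad e(t)=\theta'(t)\,(\nabla F_{\lambda^0}-\nabla F_{\lambda^1})(p(t))/\beta,$$
and $\|W(t)\|\le q$. Hence
$$f'(t)-f'(\tau)=W(t)(p'(t)-p'(\tau))+(W(t)-W(\tau))p'(\tau)+(e(t)-e(\tau)).$$
The second term has norm at most $C\min\{1,|t-\tau|\}\mathbf 1_{[0,2]}(\tau)$. The function $e$ vanishes outside $[0,2]$ and is bounded and Lipschitz on $(0,1)$ and on $(1,2)$, with constants depending only on $\kappa$. Since $0<\alpha<1/2$, the last two terms have norm at most $C$ in $L^2(|t-\tau|^{-1-2\alpha}dt\,d\tau)$. Therefore
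$$|f|_s\le q|p|_s+C.\tag{13}$$

Suppose first that no coordinate of $p$ meets both of its bounds. Then each $p_i$ equals $f_i$, or $x_{L,i}+(f_i-x_{L,i})_+$, or $x_{U,i}-(x_{U,i}-f_i)_+$. Theorem 2, applied to positive and negative parts, gives $\cos(\pi\alpha)|p_i|_s\le|f_i|_s$. Summing squares and using (13), we obtain
$$(\cos\pi\alpha-q)\,|p|_s\le C.$$
The factor on the left is positive because $s<s_\kappa$. This proves (12) in the present case.

Now let $w>0$. By Lemma 1, there is an integer $M\ge2$, depending only on $\kappa$ and $w$, such that $p$ moves by less than $w$ on every interval of length $2/M$. After rescaling, the case just proved applies to each interval $[(i-1)/M,(i+1)/M]$, $1\le i<M$. This bounds the part of (12) with $|t-\tau|\le1/M$. The remaining part is bounded because $\|p'\|\le C$.

If $w=0$, each coordinate of $\Pi$ is a composition of at most two one-sided truncations. Applying Theorem 2 twice gives $(\cos^2\pi\alpha-q)|p|_s\le C$. The factor is positive because $s<s'_\kappa$. □

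Theorem 3 suggests solving relatively few weighted problems and recovering the others by linear combination. For $0<\delta<1$, let $\operatorname{Solve}(\lambda,\delta)$ be the point obtained from $0$ by $\lceil\ln(\kappa/\delta)/\ln(1/q)\rceil$ applications of $T_\lambda$, followed by an evaluation at the result. By Lemma 1, this point is within $\delta$ of $x(\lambda)$.

Two algorithms are given below. Both evaluate only feasible points. The second is a greedy reduced basis method in the sense of Binev et al. (2011).

**Algorithm 1. Uniform grid**

1. (Initialization) Choose $\varepsilon>0$ and $h=2^{-\ell}$ with $\ell\ge1$. Evaluate at $0$.
2. (Main loop) For each node $a$ of the grid of mesh $h$ in $[0,1]^r$, compute $\operatorname{Solve}(\lambda(a),h^2)$.
3. (Output) Let $\hat x$ be the piecewise multilinear interpolant of these points. Apply Lemma 2.

**Algorithm 2. Adaptive subspace**

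1. (Initialization) Choose $\varepsilon\in(0,1)$. Set $\delta=(1-q)\sqrt\varepsilon/18$ and $Z=\{0\}$. Evaluate at $0$.
2. (Main loop)

   (a) For each $t$, let $\hat x(t)$ minimize $\|x-T_{\lambda(t)}(x)\|$ over $x\in Z$. This needs no evaluation.

   (b) If all these minima are at most $18\delta$, go to Step 3.

   (c) Otherwise, choose $t$ whose minimum exceeds $18\delta$. Enlarge $Z$ by the vector $\operatorname{Solve}(\lambda(t),\delta)$ and return to (a).
3. (Output) Apply Lemma 2 to $\hat x$.

## 4 Convergence analysis

We begin with two approximation properties of the efficient set. Let $\mathcal I_\ell$ denote piecewise multilinear interpolation on the grid of mesh $2^{-\ell}$, and put
$$\nu=\max\{r/s,\ r+2-2s\}.$$
Since $r+2-2s-r/s=(s-1)(r/s-2)$, we have $\nu=r/s$ for $r\le2$ and $\nu=r+2-2s$ for $r\ge3$.

**Lemma 4** *Assume (11). For every problem in $\mathcal P(m,\kappa,w)$:*

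1. *$\|\bar x-\mathcal I_\ell\bar x\|_{L^2([0,1]^r)}\le C2^{-\ell s}$.*
2. *For $0<\delta<1/2$, there is a subspace of dimension at most $C\delta^{-\nu}\ln^{\nu+1}(1/\delta)$ within distance $\delta$ of every efficient solution.*

*Proof* Let $\ell\ge1$ and $h=2^{-\ell}$. Write
$$\mathcal I_\ell\bar x-\mathcal I_{\ell-1}\bar x=\sum_ac_{\ell,a}\phi_{\ell,a},\qquad c_{\ell,a}=\bar x(a)-\mathcal I_{\ell-1}\bar x(a).$$
Here $a$ runs over the grid of mesh $h$, and the nodal functions $\phi_{\ell,a}$ are nonnegative and sum to one.

The restriction $p$ of $\bar x$ to a line parallel to an axis satisfies (12). Moreover,
$$p(t+h)-2p(t)+p(t-h)=\frac1h\int_t^{t+h}\!\!\int_{t-h}^t(p'(\sigma)-p'(\tau))\,d\tau\,d\sigma.$$
By the Cauchy–Schwarz inequality and (12), the squared norms of these second differences at the interior nodes of one line sum to at most $Ch^{2s-1}$. There are $O(h^{1-r})$ grid lines.

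Write $\mathcal I_{\ell-1}=J_1\cdots J_r$, where $J_i$ interpolates in the $i$th variable. Then
$$\mathrm{Id}-\mathcal I_{\ell-1}=\sum_iJ_1\cdots J_{i-1}(\mathrm{Id}-J_i).$$
On the fine grid, each $J_i$ has $\ell^2$ operator norm at most $\sqrt2$. Each value of $(\mathrm{Id}-J_i)\bar x$ is zero or $-\frac12$ times a second difference. Consequently,
$$\sum_a\|c_{\ell,a}\|^2\le Ch^{2s-r}.\tag{14}$$
By convexity,
$$\|\mathcal I_\ell\bar x-\mathcal I_{\ell-1}\bar x\|_{L^2}^2\le\sum_a\|c_{\ell,a}\|^2\int\phi_{\ell,a}\le Ch^{2s}.$$
Summing the norms over the finer levels proves Part 1.

For Part 2, let $0<\eta<1/2$ and $L=\lceil\log_2(1/\eta)\rceil$. Take the span of the values of $\bar x$ at the corners of the cube and of all $c_{\ell,a}$ with $\ell\le L$ and $\|c_{\ell,a}\|>\eta$. The omitted terms contribute at most $\eta$ per level at every $t$. Also, $\|\bar x-\mathcal I_L\bar x\|_\infty\le C\eta$, since $\bar x$ is Lipschitz. The distance of every $\bar x(t)$ to this span is thus at most $(L+C)\eta$.

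By (14), the number of vectors kept at mesh $h$ is at most
$$C\min\{h^{-r},\ h^{2s-r}\eta^{-2}\}\le C\eta^{-\nu}.$$
Indeed, for $h\ge\eta^{1/s}$ use the first term. For $\eta/2\le h\le\eta^{1/s}$, bound the second term by its values at the two endpoints. Choosing $\eta=c\delta/\ln(1/\delta)$ completes the proof. □

The volume argument in the next proof is of the kind used by DeVore et al. (2013).

**Theorem 4** *Assume (11), and let $0<\varepsilon<1/2$. On every problem in $\mathcal P(m,\kappa,w)$:*

1. *Algorithm 1, with a suitable $h$ of order $\varepsilon^{1/(2s)}$, attains $I_{\rm av}\le\varepsilon$ with at most $C\varepsilon^{-r/(2s)}\ln(1/\varepsilon)$ evaluations.*
2. *Algorithm 2 attains $I_{\varepsilon+}\le\varepsilon$ with at most $C\varepsilon^{-\nu/2}\ln^{\nu+3}(1/\varepsilon)$ evaluations.*

*Proof* 1. Lemma 4 gives $\|\hat x-\bar x\|_{L^2}\le Ch^s+h^2$. By Lemma 2 and the bound on the Jacobian of $\lambda(t)$, we get $I_{\rm av}\le Ch^{2s}+\varepsilon/2$. There are $O(h^{-r})$ nodes, and each costs $O(\ln(1/h))$ evaluations.

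2. When the algorithm stops, (2) gives $\|\hat x(t)-\bar x(t)\|\le\sqrt\varepsilon$ for all $t$. Lemma 2 then gives $I_{\varepsilon+}\le\varepsilon$. It remains to bound the number of added vectors.

Suppose that $x_1,\dots,x_D$ have been added. By (2), the point $\bar x(t)$ selected in Step 2(c) has distance more than $9\delta$ from the current subspace. Thus each $x_k$ has distance more than $8\delta$ from the span of its predecessors. The product of the singular values of $[x_1,\dots,x_D]$ is therefore at least $(8\delta)^D$.

By Lemma 4, all $x_k$ are within $2\delta$ of a subspace of dimension at most $D_0$, for an integer $1\le D_0\le C\delta^{-\nu}\ln^{\nu+1}(1/\delta)$. Also, $\|x_k\|\le2\kappa$. Suppose that $D\ge2D_0$. The squares of the $D_0$ largest singular values sum to at most $4\kappa^2D$. The squares of the others sum to at most $4\delta^2D\le8\delta^2(D-D_0)$. The arithmetic–geometric mean inequality yields
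$$(8\delta)^D\le(4\kappa^2D/D_0)^{D_0/2}(\sqrt8\,\delta)^{D-D_0}.$$
Since $(D/D_0)^{D_0}\le2^D$, it follows that $2^D\le(2\kappa/\delta)^{D_0}$. Hence $D\le CD_0\ln(1/\delta)$ in all cases. Each added vector costs $O(\ln(1/\delta))$ evaluations. □

## 5 Performance limits

In this section, we fix
$$s_\kappa<s<3/2,$$
so that $\cos\pi\alpha<q$. We also fix $q'$ with $\cos\pi\alpha<q'<q$. First, a nearly extremal pair in Theorem 2 is made periodic. Its dilates and translates then become the variables and the multipliers of a quadratic problem. Finally, the solutions of this problem are hidden by a random matrix.

### 5.1 A periodic pair

**Lemma 5** *There are smooth, even, nonnegative, $2\pi$-periodic functions $u,v$ with $uv=0$, and an integer $K\ge2$, with the following property. If $\hat u_l,\hat v_l$ are their Fourier coefficients, then the real vectors*
$$U_k=(l^s\hat u_l)_{l=1}^k,\qquad V_k=(l^s\hat v_l)_{l=1}^k$$
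*satisfy $\|V_k-U_k\|<q'\|U_k\|$ for all $k\ge K$.*

*Proof* By Theorem 2, there are nonnegative $f,g\in C_c^\infty(\mathbb R)$ with $fg=0$ and $|f-g|_s<q'|f|_s$. Replace $f(t)$ by $f(t-a)+f(-t-a)$, and do the same for $g$. For large $a$, the product is still zero. By the Riemann–Lebesgue lemma, each squared seminorm tends to twice its former value as $a\to\infty$. Thus we may assume that $f$ and $g$ are even.

For large $R$, put $u(\varphi)=f(R\varphi)$ and $v(\varphi)=g(R\varphi)$ on $[-\pi,\pi]$, and extend periodically. Then $\hat u_l=\hat f(l/R)/(2\pi R)$, and similarly for $v$. Up to a common factor, the series $\sum_{l\ge1}l^{2s}(\hat u_l-\hat v_l)^2$ and $\sum_{l\ge1}l^{2s}\hat u_l^2$ are Riemann sums for $|f-g|_s^2$ and $|f|_s^2$. The strict inequality therefore holds for these series when $R$ is large, and then for all sufficiently long partial sums. □

### 5.2 An efficient set with oscillations at all scales

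**Lemma 6** *There are a real Hilbert space $\mathcal H=L^2(\Omega)$, a self-adjoint operator $S$ on $\mathcal H$ with $\|S\|<q$, and continuous maps $\mathbf u,\mathbf v:[0,1]^r\to\mathcal H$ such that:*

1. *$\mathbf u(t)\ge0$, $\mathbf v(t)\ge0$ and $\mathbf u(t)\mathbf v(t)=0$ pointwise on $\Omega$.*
2. *$\mathbf v(t)-(I+S)\mathbf u(t)$ is an affine function of $t$.*
3. *For every $N\ge1$ and every subspace $Z\subset\mathcal H$ of dimension at most $N$,*
$$\int_{[0,1]^r}\operatorname{dist}(\mathbf u(t),Z)^2\,dt\ge cN^{-2s/r}.\tag{15}$$

*Proof* Take $u,v,K$ from Lemma 5. For $\xi\in\mathbb R^r$ with $|\xi|\ge1$, write $U(\xi)=U_{\lfloor|\xi|\rfloor}$ and $V(\xi)=V_{\lfloor|\xi|\rfloor}$. Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product. The sign $\equiv$ means equality up to an affine function of $t$.

*Step 1: the oscillating variables.* Let $\Omega_1=\{k\in\mathbb R^r:|k|\ge1\}\times[-\pi,\pi]$, with measure $|k|^{-r}dk\,d\varphi/(4\pi)$. Define
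$$\mathbf u_1(t)(k,\varphi)=|k|^{-s}u(k\cdot t+\varphi),\qquad \mathbf v_1(t)(k,\varphi)=|k|^{-s}v(k\cdot t+\varphi).$$
Since $s>1$, these are Lipschitz maps into $L^2(\Omega_1)$. Their means over $\varphi$ do not depend on $t$.

For $f\in L^2(\Omega_1)$, let $f_l(k)=\frac1{2\pi}\int f(k,\varphi)e^{-il\varphi}d\varphi$, and put
$$(\mathcal Jf)(\xi)=\big(f_l(\xi/l)\big)_{1\le l\le|\xi|}\in\mathbb C^{\lfloor|\xi|\rfloor}.$$
Give such vector fields the $L^2$ norm for the measure $|\xi|^{-r}d\xi$. This measure is invariant under dilations. Hence, by Parseval's identity, $\mathcal J$ is isometric on functions with zero mean over $\varphi$, and it vanishes on functions independent of $\varphi$. Thus $\mathcal J^*\mathcal J$ is the projection that removes the mean. Direct calculation gives
$$\mathcal J\mathbf u_1(t)=|\xi|^{-s}e^{i\xi\cdot t}U(\xi),\qquad \mathcal J\mathbf v_1(t)=|\xi|^{-s}e^{i\xi\cdot t}V(\xi).\tag{16}$$

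For $|\xi|\ge K$, choose a real symmetric matrix $\Sigma(\xi)$, depending only on $\lfloor|\xi|\rfloor$, such that
$$\Sigma(\xi)U(\xi)=V(\xi)-U(\xi),\qquad \|\Sigma(\xi)\|\le q'.$$
By Lemma 5, a multiple of a Householder reflection or of the identity will do. On the annulus $\mathcal B=\{1\le|\xi|<K\}$, put $\Sigma=0$. Then $S_1=\mathcal J^*\Sigma\mathcal J$ is self-adjoint and $\|S_1\|\le q'$.

Let $\mathcal K=L^2(\mathcal B,|\xi|^{-r}d\xi;\mathbb C)$, and let $\psi(t)\in\mathcal K$ be the function $\xi\mapsto e^{i\xi\cdot t}$. Define a bounded operator $E:\mathcal K\to L^2(\Omega_1)$ by
$$Eg=\mathcal J^*\big[\mathbf 1_{\mathcal B}\,|\xi|^{-s}g\,(V-U)\big].$$
By (16),
$$\mathbf v_1-\mathbf u_1\equiv S_1\mathbf u_1+E\psi,\qquad E^*\mathbf u_1=\Lambda\psi.\tag{17}$$
Here $\Lambda$ is multiplication by the bounded real function $|\xi|^{-2s}(V-U)^TU$, so $\Lambda$ is self-adjoint.

*Step 2: the source of the low frequencies.* Let $T=K\sqrt r$ and $\Omega_0=\mathcal B\times[-T,T]$, with measure $|\xi|^{-r}d\xi\,d\tau$. Put
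$$\mathbf u_0(t)(\xi,\tau)=(\xi\cdot t-\tau)_+,\qquad \mathbf v_0(t)(\xi,\tau)=(\tau-\xi\cdot t)_+.$$
Define a bounded operator $R:L^2(\Omega_0)\to\mathcal K$ by $(Rf)(\xi)=-\int_{-T}^Tf(\xi,\tau)e^{i\tau}d\tau$. On $[-T,T]$, the function $\sigma\mapsto-\int_{-T}^T(\sigma-\tau)_+e^{i\tau}d\tau$ has the same second derivative as $e^{i\sigma}$. Since $|\xi\cdot t|\le T$, we obtain
$$\mathbf v_0-\mathbf u_0\equiv0,\qquad R\mathbf u_0\equiv\psi.\tag{18}$$

*Step 3: symmetric coupling.* Let $\Omega$ be the disjoint union of $\Omega_0$ and $\Omega_1$. For $\rho>0$, put
$$\mathbf u=\begin{pmatrix}\mathbf u_0\\ \rho\mathbf u_1\end{pmatrix},\qquad \mathbf v=\begin{pmatrix}\mathbf v_0\\ \rho\mathbf v_1\end{pmatrix},\qquad S=\begin{pmatrix}-\rho^2R^*\Lambda R&\rho R^*E^*\\ \rho ER&S_1\end{pmatrix}.$$
The operator $S$ is self-adjoint and $\|S\|\le q'+O(\rho)$. Fix $\rho$ so small that $\|S\|<q$. Property 1 is immediate. By (17) and (18), the two components of $S\mathbf u$ are, up to affine functions,
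$$-\rho^2R^*\Lambda\psi+\rho^2R^*\Lambda\psi=0\qquad\text{and}\qquad \rho(E\psi+S_1\mathbf u_1)\equiv\rho(\mathbf v_1-\mathbf u_1).$$
This proves Property 2.

*Step 4: distance from subspaces.* Let $M=\max\{K,\lceil(2N)^{1/r}\rceil\}$. Fix $t^0\in[0,1/M]^r$, and put $t^a=t^0+a/M$ for $a\in\{0,\dots,M-1\}^r$. For real numbers $\theta_a$, (16) gives
$$\Big\|\sum_a\theta_a\mathbf u(t^a)\Big\|^2\ge\rho^2\|U_K\|^2\int_{[2\pi M,4\pi M]^r}\Big|\sum_a\theta_ae^{i\xi\cdot a/M}\Big|^2\frac{d\xi}{|\xi|^{2s+r}}\ge cM^{-2s}\sum_a\theta_a^2,$$
because the exponentials are orthogonal on this cube. Thus all $M^r$ singular values of the family $(\mathbf u(t^a))_a$ are at least $\sqrt c\,M^{-s}$. By the Eckart–Young theorem,
$$\sum_a\operatorname{dist}(\mathbf u(t^a),Z)^2\ge c(M^r-N)M^{-2s}\ge\tfrac c2M^{r-2s}.$$
Integrating over $t^0$ proves (15). □

### 5.3 The lower bound

The last step uses a random matrix whose unobserved part keeps its distribution under adaptive queries. This is a standard device for matrix-vector lower bounds (see Braverman et al. 2020).

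**Theorem 5** *Let $m\ge2$, $\kappa>1$, $w\in[0,\infty]$ and $s_\kappa<s<3/2$. Suppose that a randomized method uses at most $N\ge1$ evaluations and, on every problem of $\mathcal P(m,\kappa,w)$, returns a certified set with $I_{\rm av}\le\varepsilon$ with probability at least $2/3$. Then $\varepsilon\ge cN^{-2s/r}$.*

*Proof* *Step 1: a finite-dimensional problem.* Take the objects of Lemma 6, and put $A=\beta(I+S)$ and $b(t)=A\mathbf u(t)-\beta\mathbf v(t)$. Then $A\succeq\mu I$, and $b$ extends to an affine map on $\mathbb R^r$. Put $b_j=b(re_j)$ for $j\le r$, where $e_j$ is the $j$th unit vector, and $b_m=b(0)$. After multiplying $\mathbf u$ and $\mathbf v$ by a fixed positive constant, we may assume that $\|b_j\|\le1$.

In this proof, we associate with $t\in[0,1]^r$ the weight
$$\lambda=\Big(\frac{t_1}r,\dots,\frac{t_r}r,\ 1-\frac1r\sum_it_i\Big).$$
These weights fill a fixed positive fraction of $\Delta$, and $\sum_j\lambda_jb_j=b(t)$.

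Let $\Phi_t(x)=\frac12\langle Ax,x\rangle-\langle b(t),x\rangle$. Its gradient at $\mathbf u(t)$ is $\beta\mathbf v(t)$. By Property 1 of Lemma 6, $\mathbf u(t)$ minimizes $\Phi_t$ over the cone $\mathcal H_+$ of nonnegative functions.

The set of all $\mathbf u(t)$ is compact, and nonnegative simple functions are dense in $\mathcal H_+$. Hence, for any $\zeta\in(0,1)$, there is a space $\mathcal H_n$, spanned by the indicators of $n$ disjoint sets of finite positive measure, such that every $\mathbf u(t)$ is within $\zeta$ of $\mathcal H_n\cap\mathcal H_+$. The minimizer $\mathbf u_n(t)$ of $\Phi_t$ over this smaller cone satisfies
$$\tfrac\mu2\|\mathbf u_n(t)-\mathbf u(t)\|^2\le\Phi_t(\mathbf u_n(t))-\Phi_t(\mathbf u(t))\le C\zeta.$$
Choose $\zeta$ so small that, for the given $N$, (15) holds for $\mathbf u_n$ with $c/4$ in place of $c$.

The normalized indicators identify $\mathcal H_n$ with $\mathbb R^n$ and the cone with $[0,\infty)^n$. From now on, $A$ and $b_j$ denote the compression and the projections to $\mathbb R^n$. We still have $\|A-\beta I\|\le\beta\|S\|$ and $\|b_j\|\le1$.

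*Step 2: hidden variables.* Fix $\eta>0$ with $\|S\|+3\eta+9\eta^2\le q$. Let $G$ be an $n'\times n$ matrix of independent centered Gaussian entries of variance $1/n'$. Take $n'\ge\max\{n,2N,1600\}$ so large that $\|G\|\le3$ with probability at least $0.99$. On $X=[0,\infty)^n\times\mathbb R^{n'}$, define
$$F_j(x,z)=\tfrac12x^TAx-b_j^Tx+\tfrac\beta2\|z-\eta Gx\|^2.$$
If $\|G\|\le3$, the Hessian differs from $\beta I$ by at most $\beta q$ in norm. The problem then belongs to $\mathcal P(m,\kappa,w)$ for every $w$. The minimizer of $F_\lambda$ is $(\mathbf u_n(t),\eta G\mathbf u_n(t))$. If the problem is outside the class, we stop the method after at most $N$ evaluations and allow any output.

An evaluation at $(x,z)$ is determined by the two products $Gx$ and $G^T(z-\eta Gx)$. Condition on all these products and on the internal randomness of the method. Let $Z\subset\mathbb R^n$ and $Z'\subset\mathbb R^{n'}$ be the spans of the vectors multiplied by $G$ and by $G^T$, respectively. Both have dimension at most $N$.

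The block of $G$ from $Z^\perp$ to $Z'^\perp$ still has independent Gaussian entries of variance $1/n'$, and the other blocks are known. This follows by induction and orthogonal invariance: each product reveals at most one row or column of the remaining block, in orthonormal bases determined by the past.

*Step 3: the error.* For each $t$, choose an output pair minimizing $\lambda^Ty$, and let $\tilde z(t)$ be the $z$-part of its point. This function is fixed by the conditioning. If $\|G\|\le3$ and the output is certified, strong convexity gives $\gamma(\lambda)\ge\frac\mu2\|\tilde z(t)-\eta G\mathbf u_n(t)\|^2$. Therefore
$$I_{\rm av}\ge c\,\mathcal E,\qquad\text{where}\quad \mathcal E=\int_{[0,1]^r}\|\tilde z(t)-\eta G\mathbf u_n(t)\|^2dt.\tag{19}$$

Let $p(t)$ be the projection of $\mathbf u_n(t)$ onto $Z^\perp$, and put $\sigma^2=\int\|p(t)\|^2dt$. By Step 1, $\sigma^2\ge cN^{-2s/r}$. Projecting the vector in (19) onto $Z'^\perp$, of dimension $k\ge n'/2$, gives
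$$\mathcal E\ge\frac{\eta^2}{n'}\sum_{i=1}^k\int\big(a_i(t)-g_i^Tp(t)\big)^2dt.$$
Here the functions $a_i$ are fixed by the conditioning, and the $g_i$ are independent standard Gaussian vectors in $Z^\perp$.

By the inequality of Anderson (1955), a centered Gaussian vector is at least as likely to lie in a centered ball as in any translate of that ball. Hence the probability that the last sum is at most $k\sigma^2/2$ is largest when all $a_i$ vanish. In that case, its terms are independent, with mean $\sigma^2$ and variance at most $2\sigma^4$. Chebyshev's inequality bounds the probability by $8/k\le0.01$.

Thus $\mathcal E\ge\eta^2\sigma^2/4\ge cN^{-2s/r}$ with probability at least $0.99$. With probability at least $0.99\cdot\frac23$, we have $\|G\|\le3$ and the method succeeds. These two events intersect, and (19) gives the assertion. □

The proof also works on a cube of any fixed side $w\in(0,\infty)$. Scale the $b_j$ so that $\kappa\|b_j\|\le w/2$. All efficient solutions then lie in $[0,w]^n\times[-w/2,w/2]^{n'}$, which may replace $X$.

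*Proof of Theorem 1* We have $N_{\rm av}\le N_+$, and deterministic methods are special randomized methods. The lower bounds follow from Theorem 5 by letting $s\downarrow s_\kappa$. The upper bounds follow from Theorem 4 by letting $s\uparrow s_\kappa$ if $w>0$, and $s\uparrow s'_\kappa$ if $w=0$. □

**Corollary 1** *For $s_\kappa<s<3/2$ and any $w$, no constant independent of the dimension satisfies (12) on all of $\mathcal P(m,\kappa,w)$. Hence, for $w>0$, the threshold $s_\kappa$ in Theorem 3 is optimal.*

*Proof* The proof of Part 1 of Theorem 4 uses (11) only through (12). If (12) held for such an $s$, that upper bound would contradict Theorem 5 applied with an order strictly between $s_\kappa$ and $s$. □

## 6 Discussion and conclusion

In this paper, the optimal relation between the number of evaluations and the quality of the frontier was determined, up to a factor $\varepsilon^{o(1)}$, for strongly convex quadratic problems with one-sided or well-separated bounds. The result covers the epsilon indicator for two and three objectives, which are the cases tested by Morovati et al. (2018), and the mean gap for any number of objectives. Table 1 lists some values of the exponent.

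**Table 1** The exponent $(m-1)/(2s_\kappa)$

| $\kappa$ | $\to1$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $s_\kappa$ | $3/2$ | $4/3$ | $1.195$ | $1.063$ | $1$ |
| $m=2$ | $1/3$ | $3/8$ | $0.418$ | $0.470$ | $1/2$ |
| $m=3$ | $2/3$ | $3/4$ | $0.837$ | $0.940$ | $1$ |

For one efficient solution, $O(\ln(1/\varepsilon))$ evaluations suffice, and the condition number enters only the constant. For the whole frontier, the bounds force a power of $1/\varepsilon$, even when all objectives have the same Hessian and $\kappa$ is close to one. No Hessian update, line search or choice of initial points can lower this power. On the other hand, sharing information among the weighted problems improves on the exponent $(m-1)/2$ for every finite $\kappa$, for both criteria and even for arbitrary boxes.

These are worst-case statements in unrestricted dimension, and the dimension of the hard problems grows as $\varepsilon\to0$. The lower bound concerns methods that return decision vectors. Arithmetic work and the size of the output are not counted, and no claim is made about running time.

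Two gaps remain. The first is the exponent for the epsilon indicator with $m\ge4$. The second is the exponent for arbitrarily thin boxes. It would equal the one found here if two-sided truncation satisfied the same sharp bound as one-sided truncation in Theorem 2, which we have not proved.
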